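\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\newcommand{\pos}{\operatorname{pos}}
\newcommand{\pat}{\operatorname{pat}}

\title{The Order of Optimal Codes Under the Damerau--Levenshtein Metric over Large Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ye and Ge proved sphere-packing bounds for codes that correct prescribed numbers of deletions, insertions, substitutions and adjacent transpositions, and asked for codes that approach these bounds. Already in the presence of one deletion, published constructions spend about twice as much redundancy on each transposition as the bounds require. This paper determines the order of the largest code, for every mixture of the four errors, when the alphabet size $q$ is at least quasi-polynomial in the length $n$. Fix the total number $s$ of insertions and deletions, the number $t$ of transpositions and the number $u$ of substitutions. There is a constant $C=C(s,t,u)$ such that, for large $n$ and $\log q\ge(\log n)^C$, the maximum size of a code is $\Theta(q^{n-s-2u}/n^{s+t})$. Without substitutions, $\log q\ge C\log^2n$ suffices. The optimal redundancy in this range is thus known up to an additive constant. The construction hides a long sketch of the order of the symbols inside the redundancy that is needed anyway to restore their values. The problem for fixed alphabets is not settled here.
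\end{abstract}

\section{Introduction}
Four elementary errors can corrupt a sequence $\x=x_1\cdots x_n$ over an alphabet of size $q$. An entry can be deleted, a new entry can be inserted, an entry can be substituted by another symbol, and two unequal neighbors can exchange places. We call the last error a \emph{transposition}. The Damerau--Levenshtein metric \cite{Damerau,Lev66} counts all four. Throughout the paper the numbers of errors are constants: there are $s$ insertions and deletions in total, $t$ transpositions and $u$ substitutions.

Some of these errors are well understood in isolation. The largest single-deletion code has size $\Theta(q^{n-1}/n)$ \cite{Lev66,Ten84}. For fixed $q$, the largest code correcting $t$ transpositions has size $\Theta(q^n/n^t)$ \cite{KKG}. The two solutions do not combine freely. Transpositions blur the checksum that locates the deletion, and restoring the deleted symbol in a slightly wrong place creates further transpositions. Gabrys, Yaakobi and Milenkovic \cite{GYM} corrected one deletion and $t$ transpositions in binary sequences with $(2t+1)\log n+O(1)$ redundant bits. Wang, Vu and Tan \cite{WVT} obtained $(t+1)\log n+O(1)$ bits in a weaker model, in which the budget $t$ is divided in advance between the two directions of a binary transposition.

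Ye and Ge \cite{YG} showed that, for fixed $q$, any mixture of $k=s+t+u$ errors requires $k\log n-O(1)$ redundant bits. They left three problems: to approach this bound for several deletions and transpositions, to treat non-binary alphabets, and to handle all four errors together. Since then, Bui \emph{et al.} \cite{BWHV} have given explicit binary codes with $2k\log n+O(\log\log n)$ redundant bits, and En Gad \cite{EnGad} has proved that the coefficient $2k-1$ is achievable over every fixed alphabet. For one deletion and $t$ transpositions, this coefficient is still $2t+1$.

Large alphabets, where a symbol stands for a packet or a storage block, have mainly been studied for deletions alone. Kong, Tamo and Wei \cite{KTW} found asymptotically optimal codes when $n$ is fixed and $q\to\infty$. Schaller, Toesca and Vu \cite{STV} protected the set of symbols and their order by two separate codes. For $q\ge n^2$ this corrects $s$ deletions with $s\log q+(3s-1)\log n+O(1)$ redundant bits. Systematic two-deletion codes appear in \cite{GZ}. For a general mixture, the greedy argument gives $\Omega(q^{n-s-2u}/n^{2(s+t+u)})$ codewords.

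In this paper we prove that, once $\log q\ge(\log n)^C$ for a constant $C=C(s,t,u)$, the maximum size of a code is
\begin{equation}\label{eq_main}
\Theta\left(\frac{q^{\,n-s-2u}}{n^{\,s+t}}\right).
\end{equation}
When $u=0$, symbols of $C\log^2n$ bits are enough. In this range the costs of the errors simply add, up to $O(1)$ bits in total. An insertion or deletion costs $\log q+\log n$ bits, a transposition costs $\log n$ bits, and a substitution costs $2\log q$ bits. For $u=0$, the exponent of $n$ is the one in the bound of Ye and Ge. This answers the large-alphabet form of their three problems. It does not answer them for fixed $q$, and we do not give an efficient encoder.

The idea is as follows. The damaged symbols can be located in spite of the transpositions by means of a sketch of polylogarithmic length. This is far too long to be stored separately. However, the code must also spend $(s+2u)\log q$ bits on the values of the damaged symbols, and we add the sketch to those checks. The unknown values then mask most of the sketch. We arrange that the part left readable is exactly the part that concerns the damaged symbols, whichever they are. Only this part adds to the redundancy.

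The other ingredients are known. The separation of set and order is used in \cite{STV}. Our transposition checksum combines the inversion vector, as in \cite{JSB,BM}, with Berlekamp's odd power sums \cite{Ber}. Nearly orthogonal vectors are the standard tool for deterministic point queries \cite{NNW}. For substitutions we also use min-wise hashing \cite{Bro} and the fact that comparison of integers has small approximate rank (see, e.g., \cite{ALSV}).

Section~\ref{sec_prelim} fixes the notation and reduces the construction of codes to the construction of one checksum. Section~\ref{sec_upper} proves the upper bound in (\ref{eq_main}). Section~\ref{sec_mask} contains the masking argument. Section~\ref{sec_indel} applies it to insertions, deletions and transpositions, and Section~\ref{sec_sub} adds substitutions. Section~\ref{sec_concl} lists what remains open.

\section{Preliminary}\label{sec_prelim}
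We write $[i,j]=\{i,\ldots,j\}$, $[j]=[1,j]$ and $\Sigma_q=[0,q-1]$. Logarithms are binary, and $\one{\cdot}$ is the indicator of a statement. Let $\mathcal{D}_s(\x)$ and $\mathcal{T}_{\le t}(\x)$ be the sets of sequences produced from $\x$ by exactly $s$ deletions and by at most $t$ transpositions, respectively. The error model is that of \cite[Section VI]{YG}.

\begin{definition}
A set $\mathcal{C}\subseteq\Sigma_q^n$ is an \emph{$(s_{\rm D},s_{\rm I},t,u)$-correcting code} if no sequence can be produced from two distinct codewords by exactly $s_{\rm D}$ deletions, exactly $s_{\rm I}$ insertions, at most $t$ transpositions and at most $u$ substitutions, applied in any order. The largest size of such a code is denoted by $M_q(n;s_{\rm D},s_{\rm I},t,u)$.
\end{definition}

We always put
$$
s=s_{\rm D}+s_{\rm I},\qquad m=s+2u .
$$
Implied constants depend only on $s,t,u$, and $n$ is assumed to be large in terms of these three numbers. The codes that we construct work for all splits $s=s_{\rm D}+s_{\rm I}$ at once.

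We need two standard tools.

\begin{lemma}\label{lem_hash}
Let $\mathcal{U}$ be a finite set with $|\mathcal{U}|\ge2$, and let $0<\epsilon<1$. There are a power of two $d\ge2$ with $d=O(\epsilon^{-2}\log|\mathcal{U}|)$ and maps $g_1,\ldots,g_d:\mathcal{U}\to[\lceil2/\epsilon\rceil]$ such that
$$
\Gamma(a,b)=\sum_{h=1}^d\sum_{z}\one{g_h(a)=z}\one{g_h(b)=z}
$$
satisfies $\Gamma(a,a)=d$, and $0\le\Gamma(a,b)\le\epsilon d$ for $a\ne b$.
\end{lemma}
\begin{IEEEproof}
Choose the maps uniformly and independently. By Hoeffding's inequality, a given pair $a\ne b$ fails with probability at most $\exp(-\epsilon^2d/2)$. A union bound applies when $d>4\epsilon^{-2}\ln|\mathcal{U}|$.
\end{IEEEproof}

Given two orderings of the same set, a pair of elements is \emph{inverted} if the orderings disagree on it. The number of inverted pairs is the least number of transpositions that turn one ordering into the other.

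\begin{lemma}\label{lem_kendall}
There is a checksum with at most $(4n)^t$ values on sequences of $n$ distinct integers with the following property. Two orderings of the same set are equal if they have the same checksum and at most $2t$ inverted pairs.
\end{lemma}
\begin{IEEEproof}
Let $I_j$ be the number of larger elements that precede the $j$-th smallest element. The vector $(I_j)$ determines the ordering, and a transposition changes one of its coordinates by one. Take a prime $2n<p_0\le4n$ and use the sums $\sum_jI_j\,j^{2k-1}\bmod p_0$ for $k\in[t]$.

For two orderings as in the statement, let $(\delta_j)$ be the difference of their vectors. Form a multiset $\mathcal{A}$ in $\F_{p_0}$ from $|\delta_j|$ copies of $\operatorname{sgn}(\delta_j)j$ for each $j$. It has at most $2t$ elements, and its odd power sums vanish up to degree $2t-1$. By Newton's identities and induction, all its odd elementary symmetric functions vanish. Hence $\mathcal{A}=-\mathcal{A}$. The residues $\pm1,\ldots,\pm n$ are distinct and $\mathcal{A}$ never contains both $j$ and $-j$. So $\mathcal{A}$ is empty.
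\end{IEEEproof}

\subsection{General framework for constructing codes}
Fix a prime $Q$ with $2n^2\le Q\le4n^2$, and let $\cN=[2Q]$. We regard a symbol as a pair consisting of a \emph{name} in $[Q]$ and a \emph{payload} in a finite set $\cP$. A word of $n$ such symbols is \emph{simple} if its names are distinct. Its set of names is denoted by $N(\x)$.

Let $R$ be a constant, to be chosen in each application. We pad every sequence of names with $Q+1,\ldots,Q+R$ on the left and with $Q+R+1,\ldots,Q+2R$ on the right. The \emph{view} of $c\in N(\x)$ is the substring of $2R+1$ names centered at $c$.

Given $E\subseteq N(\x)$, the names outside $E$, including the padding, are called \emph{ordinary}. Let $\sigma_{\x}(c)$ be the number of ordinary names that precede $c$. An ordinary name $c$ precedes $a\in E$ if and only if $\sigma_{\x}(c)<\sigma_{\x}(a)$.

\begin{definition}\label{dfn_close}
Simple words $\x$ and $\y$ are \emph{close via} a set $E$ of $m$ names if
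\begin{enumerate}[(C1)]
\item $E\subseteq N(\x)=N(\y)$, and each name outside $E$ has the same payload in both words;
\item at most $2t$ pairs of ordinary names are inverted;
\item there are $2u$ pairs $(a,b)\in E\times E$, with distinct first entries and distinct second entries, such that $|\sigma_{\x}(a)-\sigma_{\y}(b)|\le2t$.
\end{enumerate}
\end{definition}

The set $E$ will consist of the names of the damaged symbols, and the pairs in (C3) will come from substitutions. Closeness is symmetric in $\x$ and $\y$.

\begin{lemma}\label{lem_close}
Let $\x$ and $\y$ be close via $E$.
\begin{enumerate}[(i)]
\item Every ordinary name $c$ satisfies $|\sigma_{\x}(c)-\sigma_{\y}(c)|\le2t$.
\item If an ordinary name $c$ precedes $a\in E$ in $\x$ and follows it in $\y$, then
$$
\sigma_{\y}(a)-2t\le\sigma_{\x}(c)<\sigma_{\x}(a),\qquad \sigma_{\y}(a)\le\sigma_{\y}(c)<\sigma_{\x}(a)+2t .
$$
\item All but at most $T=(2m+2t)(2R+2)$ names in $N(\x)$ have the same view and the same payload in both words.
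\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Part (i) follows from (C2). In (ii) we have $\sigma_{\x}(c)<\sigma_{\x}(a)$ and $\sigma_{\y}(c)\ge\sigma_{\y}(a)$, and (i) gives the other two inequalities. For (iii), pass from $\x$ to $\y$ by deleting the $m$ names of $E$, making at most $2t$ transpositions, and inserting the names of $E$. Each step affects at most $2R+2$ names, including the one deleted or inserted.
\end{IEEEproof}

\begin{definition}\label{dfn_locating}
A \emph{locating checksum of cost $A$} is a map on simple words that takes at most $A|\cP|^m$ values and has the following properties. Whenever $\x$ and $\y$ are close via $E$ and have the same checksum,
\begin{enumerate}[(L1)]
\item no inverted pair contains a name of $E$;
\item if their sequences of names are equal, then $\x=\y$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem_framework}
Suppose that there is a locating checksum of cost $A$ with payload set $\cP$. Then, for every $q\ge Q^2|\cP|$,
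$$
M_q(n;s_{\rm D},s_{\rm I},t,u)\ge\frac{q^n}{2A\,(2q)^m(4n)^t}.
$$
\end{lemma}
\begin{IEEEproof}
Choose a prime $p_1$ between $q/(Q|\cP|)$ and twice this number. Then $p_1\ge Q$. Give $z\in\Sigma_q$ the name $1+(z\bmod Q)$. Since $\lfloor z/Q\rfloor<|\cP|p_1$, we can encode this quotient injectively as a payload in $\cP$ together with a \emph{spare part} in $\F_{p_1}$. Two uniformly random symbols have the same name with probability at most $2/Q$. Hence at least $q^n/2$ words are simple.

Let $\zeta(c)$ be the spare part of the symbol named $c$. Classify the simple words by
\begin{itemize}
\item the sums $\sum_{c\in N(\x)}c^k\bmod Q$ for $k\in[m]$;
\item the sums $\sum_{c\in N(\x)}c^k\zeta(c)\bmod p_1$ for $0\le k<m$;
\item the locating checksum of the names and payloads;
\item the checksum of Lemma~\ref{lem_kendall} of the sequence of names.
\end{itemize}
There are at most $Q^mp_1^mA|\cP|^m(4n)^t\le A(2q)^m(4n)^t$ classes. It remains to show that each class is a code.

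Let $\x$ and $\y$ lie in one class and produce the same sequence $\z$. Follow the entries through the errors, regarding a substituted entry as the same entry with a new value. At least $|\z|-2s_{\rm I}=n-s$ entries of $\z$ descend both from an entry of $\x$ and from an entry of $\y$. Choose $n-s$ of them. They define a matching between the entries of $\x$ and those of $\y$. Two edges of the matching cross only if the corresponding entries were transposed with each other in one of the two error sequences. So there are at most $2t$ crossings. At most $2u$ edges join unequal symbols. Mark exactly $2u$ edges, including all of these.

The $n-m$ unmarked edges join equal symbols. The remaining $m$ names of $\x$ and the remaining $m$ names of $\y$ therefore have the same first $m$ power sums modulo $Q$. By Newton's identities they form the same set $E$. Conditions (C1) and (C2) follow. A marked edge joins some $a\in E$ in $\x$ to some $b\in E$ in $\y$. It crosses at most $2t$ unmarked edges, so $|\sigma_{\x}(a)-\sigma_{\y}(b)|\le2t$. This is (C3).

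By (L1) and (C2), there are at most $2t$ inverted pairs in all. Lemma~\ref{lem_kendall} shows that the sequences of names are equal, and (L2) shows that the payloads are equal. The spare parts agree outside $E$, and their differences on $E$ solve a homogeneous Vandermonde system. Hence $\x=\y$.
\end{IEEEproof}

To prove the lower bound in (\ref{eq_main}), we therefore need a locating checksum of cost $O(n^s)$ with short payloads.

\section{Upper Bound on the Size of Codes over Large Alphabets}\label{sec_upper}
The bound of \cite[Section VI]{YG} is stated for fixed $q$. We need a version that is uniform in $q$. As in \cite{YG}, we apply different errors to different parts of a word. Substitutions are handled as in the Singleton bound.

\begin{theorem}\label{thm_upper}
For large $n$ and all $q\ge2^{12}$, we have $M_q(n;s_{\rm D},s_{\rm I},t,u)=O(q^{n-m}/n^{s+t})$.
\end{theorem}
\begin{IEEEproof}
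Split every word at fixed places as $\x=\x^0\x^1\x^2$, where $\x^0$ has length $2u$ and the other two parts have length at least $n/3$. Put
$$
\mathcal{S}(\x)=\mathcal{D}_s(\x^1)\times\mathcal{T}_{\le t}(\x^2)\subseteq\Sigma_q^{n-m}.
$$
Suppose that $\mathcal{S}(\x)$ meets $\mathcal{S}(\y)$. The parts $\x^0$ and $\y^0$ can be made equal by at most $u$ substitutions in each, and $\x^2$ and $\y^2$ by at most $t$ transpositions in each. Each of $\x^1$ and $\y^1$ consists of a common subsequence and $s$ extra entries. Delete $s_{\rm D}$ extra entries from each. The resulting words have a common supersequence that is reached from each by exactly $s_{\rm I}$ insertions. Thus $\x$ and $\y$ have a common output. It follows that the sets $\mathcal{S}(\x)$ of distinct codewords are disjoint.

A sequence with $r$ runs has at least $\binom{r-s+1}{s}$ subsequences obtained by $s$ deletions \cite[eq.~(11)]{Lev01}. Taking every second boundary between its runs gives $\lfloor r/2\rfloor$ disjoint transpositions, and different subsets of these give different sequences. Hence $|\mathcal{S}(\x)|=\Omega(n^{s+t})$ if both $\x^1$ and $\x^2$ have at least $n/6$ runs. There are $O(q^{n-m}/n^{s+t})$ such codewords. The number of all other words is at most $2\cdot2^nq^{5n/6}\le2q^{11n/12}$. For large $n$, this is at most $q^{n-m}/n^{s+t}$.
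\end{IEEEproof}

\section{Hiding a Sketch in the Checks on the Payloads}\label{sec_mask}
Let $m\ge1$, let $\phi_1,\ldots,\phi_D$ be integer-valued functions on $\cN$, and put $\phi_0=1$. Call a function $\Psi:\cN^m\to\mathbb{Z}$ \emph{admissible} if it is symmetric in its last $m-1$ arguments and is an integer combination of products $\phi_{k_1}(a_1)\cdots\phi_{k_m}(a_m)$. Call it \emph{unary} if it is an integer combination of the functions $\phi_k(a_1)$. For an $m$-set $E$ and $a\in E$, let $\Psi(a;E)$ be the value of $\Psi$ at any ordering of $E$ that starts with $a$.

The next lemma treats an admissible function as a sketch of a word. Its checksum is only as long as the data carried by $m$ symbols, however large the sketch is.

\begin{lemma}\label{lem_mask}
There is an integer $\Delta\le(D+2)^{O(1)}$ such that the following holds for every prime $p>\Delta|\cN|$. Suppose that each simple word $\x$ is assigned an admissible function $\Psi_{\x}$, and that each $c\in N(\x)$ carries a \emph{digit} $w_{\x}(c)\in\F_p$ and a \emph{mask} $\bv_{\x}(c)\in\F_p^{m\Delta}$. Then there is a checksum with at most $(p^{m\Delta+1})^m$ values that has the following properties. Let $N(\x)=N(\y)$, let the digits and masks agree outside an $m$-set $E\subseteq N(\x)$, and let the checksums be equal. Then
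\begin{enumerate}[(i)]
\item $w_{\x}(a)+\Psi_{\x}(a;E)\equiv w_{\y}(a)+\Psi_{\y}(a;E)\pmod p$ for every $a\in E$;
\item if $\Psi_{\x}=\Psi_{\y}$, then all digits and masks agree.
\end{enumerate}
If all the functions $\Psi_{\x}$ are unary, one can take $\Delta=O(D+1)$.
\end{lemma}
\begin{IEEEproof}
For $0\le k<m$, define a function $\cN^m\to\F_p$ by
\begin{equation}\label{eq_theta}
\Theta_{\x,k}(a_1,\ldots,a_m)=a_1^k\left(\sum_{c\in N(\x)}w_{\x}(c)\prod_{j=2}^m(c-a_j)+\Psi_{\x}(a_1,\ldots,a_m)\prod_{j=2}^m(a_1-a_j)\right).
\end{equation}
List the functions $a^i\phi_h(a)$, for $i\in[0,2m]$ and $h\in[0,D]$, as $\psi_1,\ldots,\psi_{D'}$. Then $\Theta_{\x,k}$ is a combination of products $\psi_{k_1}(a_1)\cdots\psi_{k_m}(a_m)$, which we call \emph{relevant}. In the unary case, we call a product relevant only if its $j$-th factor is $1$ or $a_j$ for all $j\ge2$. These products then suffice.

\emph{Step 1: a polynomial for each name.} In the general case, put $M=m(D'+1)^m+1$ and $e_k=\sum_{i=1}^mk^iM^{i-1}$ for $k\in[0,D'+1]$. Let
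$$
f_a(X)=\gamma_a+\sum_{k=1}^{D'}\psi_k(a)X^{e_k}+X^{\Delta},\qquad\Delta=e_{D'+1}.
$$
The base-$M$ digits of $e_{k_1}+\cdots+e_{k_m}$ are the first $m$ power sums of $k_1,\ldots,k_m$. So this sum determines the multiset $\{k_1,\ldots,k_m\}$.

In the unary case, put $M=mD'+1$ and let
$$
f_a(X)=\gamma_a+X^M+aX^{(m+1)M}+X^{(m+1)^2M}\sum_{k=1}^{D'}\psi_k(a)X^k+X^{\Delta},\qquad\Delta=(m+1)^3M.
$$
Consider the exponent of a product of $m$ terms, and divide it by $M$. The base-$(m+1)$ digits of the quotient give the number of terms of each of the four nonconstant kinds. If exactly one term involves some $\psi_k$, the remainder is $k$.

In both cases we choose the constants $\gamma_a\in\F_p$ one at a time so that the polynomials $f_a$, $a\in\cN$, are pairwise coprime. This is possible because each root of an earlier polynomial, in the algebraic closure, excludes at most one value of $\gamma_a$, and there are fewer than $p$ such roots.

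For an $m$-set $E$, put $f_E=\prod_{a\in E}f_a$. By the choice of exponents, the sum of a relevant product over all orderings of $E$ equals a certain coefficient of $f_E$, multiplied by the factorials of the multiplicities of the terms used. The index of the coefficient and the multiplier do not depend on $E$. Let $V$ be the space of linear functionals on the polynomials of degree at most $m\Delta$ over $\F_p$. Choose a basis of the span of the relevant products from among these products, and extend linearly. We obtain a linear map $\iota$ from this span to $V$ such that
\begin{equation}\label{eq_iota}
\iota(\Theta)(f_E)=\sum_{(a_1,\ldots,a_m)\text{ an ordering of }E}\Theta(a_1,\ldots,a_m)\qquad\text{for every $m$-set }E.
\end{equation}

\emph{Step 2: the checksum.} For $\bv\in\F_p^\Delta$, let $\mu_a(\bv)\in V$ send a polynomial $P$ to the inner product of $\bv$ with the coefficient vector of $P\bmod f_a$. Split each mask into $m$ parts $\bv_{\x,k}(c)\in\F_p^\Delta$. The checksum consists of
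$$
\iota(\Theta_{\x,k})+\sum_{c\in N(\x)}\mu_c\bigl(\bv_{\x,k}(c)\bigr)\in V,\qquad0\le k<m.
$$
Since $\dim V=m\Delta+1$, the number of values is as stated.

\emph{Step 3: the two properties.} Write $\delta$ for the value at $\x$ minus the value at $\y$. Equality of the checksums gives
\begin{equation}\label{eq_diff}
\iota(\delta\Theta_k)+\sum_{a\in E}\mu_a\bigl(\delta\bv_k(a)\bigr)=0,\qquad0\le k<m.
\end{equation}
Evaluate (\ref{eq_diff}) at $f_E$. The terms $\mu_a$ vanish, because $f_a$ divides $f_E$. In (\ref{eq_theta}), we have $\delta w(c)=0$ for $c\notin E$. At an ordering of $E$, the product $\prod_{j\ge2}(c-a_j)$ vanishes for every $c\in E\setminus\{a_1\}$. Hence (\ref{eq_iota}) yields
$$
(m-1)!\sum_{a\in E}a^k\bigl(\delta w(a)+\delta\Psi(a;E)\bigr)\prod_{b\in E\setminus\{a\}}(a-b)=0,\qquad0\le k<m.
$$
The names are distinct modulo $p$, and $p>m$. So this Vandermonde system gives (i).

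If $\Psi_{\x}=\Psi_{\y}$, then (i) shows that all digits agree, and so $\delta\Theta_k=0$. By the Chinese remainder theorem, the residues modulo $f_a$, $a\in E$, of a polynomial of degree less than $m\Delta$ can be prescribed freely. Hence (\ref{eq_diff}) forces $\delta\bv_k(a)=0$ for all $a$ and $k$. This is (ii).
\end{IEEEproof}

If we restrict the digits to $[0,W-1]$, the number of values of the checksum is at most $(p/W)^m$ times the $m$-th power of the number of digit--mask pairs. In exchange, property (i) says that $\Psi_{\x}(a;E)$ and $\Psi_{\y}(a;E)$ are within $W$ of each other modulo $p$. Thus we pay only for the precision with which $m$ values of the sketch are read.

\section{Optimal Codes Correcting Insertions, Deletions and Transpositions}\label{sec_indel}
When $u=0$, we can afford to read the position of each name of $E$. Long shifts of the other names interfere with these readings. The proof shows that the interference is smaller than the largest displacement in $E$.

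\begin{theorem}\label{thm_indel}
Fix $s_{\rm D},s_{\rm I},t\ge0$. There is a constant $C$ such that, for all large $n$ and all $q$ with $\log q\ge C\log^2n$,
$$
M_q(n;s_{\rm D},s_{\rm I},t,0)=\Theta\left(\frac{q^{n-s}}{n^{s+t}}\right).
$$
\end{theorem}
\begin{IEEEproof}
The upper bound is Theorem~\ref{thm_upper}. If $m=s=0$, a constant map with $|\cP|=1$ is a locating checksum of cost $1$, and Lemma~\ref{lem_framework} applies. Let $m=s\ge1$.

Take the view radius $R=2t+3m^2+4mt$, and let $T$ be as in Lemma~\ref{lem_close}. Put
$$
B=2(2R+1)!,\qquad C_1=B(2R+4m+T).
$$
Let $\pos_{\x}(c)\in[n]$ be the position of $c$. Let $\pat_{\x}(c)\in[0,B/2-1]$ encode the permutation that sorts the view of $c$. Define
$$
Y_{\x}(c)=B\pos_{\x}(c)+\pat_{\x}(c).
$$
Apply Lemma~\ref{lem_hash} to $\cN$ with $\epsilon=1/(2C_1)$, obtaining $d=O(\log n)$ and $\Gamma$. Take a prime $n^3\le p\le2n^3$, and put $H=\lfloor p/(2dBn)\rfloor$ and $W=Hd/2$. The sketch is
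$$
\Psi_{\x}(a)=H\sum_{c\in N(\x)}\Gamma(a,c)Y_{\x}(c).
$$
It is unary with respect to the $O(\log n)$ functions $\one{g_h(a)=z}$. So Lemma~\ref{lem_mask} applies with $\Delta=O(\log n)$. Use the payload set $\cP=[0,W-1]\times\F_p^{m\Delta}$. Then $\log|\cP|=O(\log^2n)$, and the checksum takes at most $(p/W)^m|\cP|^m\le(8Bn)^s|\cP|^m$ values. By Lemma~\ref{lem_framework}, it remains to verify (L1) and (L2).

Let $\x$ and $\y$ be close via $E$ and have the same checksum. The sketch depends only on the sequence of names, so (L2) follows from Lemma~\ref{lem_mask}(ii).

For (L1), again write $\delta$ for differences, and put $\Lambda=\max_{a\in E}|\delta Y(a)|$. Then $\Lambda<Bn$. For $a\in E$ we have $|\delta\pos(a)|\le\Lambda$, and hence $|\delta\sigma(a)|\le\Lambda+m$. Apply Lemma~\ref{lem_close}(ii) in both directions. It shows that $a$ is inverted with at most $2(\Lambda+m+2t)$ ordinary names. The total number of inverted pairs is therefore at most
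\begin{equation}\label{eq_inv}
2t+m^2+2m(\Lambda+m+2t)=R+2m\Lambda .
\end{equation}

Suppose that $\Lambda\ge1$. A transposition changes two positions by one, and at most $T$ views differ. Hence
$$
\sum_{c\in N(\x)}|\delta Y(c)|\le2B(R+2m\Lambda)+BT\le C_1\Lambda .
$$
Choose $a\in E$ with $|\delta Y(a)|=\Lambda$. In $\delta\Psi(a)$, the term $c=a$ has absolute value $Hd\Lambda$. All other terms together have absolute value at most $H\epsilon dC_1\Lambda=Hd\Lambda/2$. Since $|\delta w(a)|<Hd/2$, we obtain
$$
0<|\delta w(a)+\delta\Psi(a)|<2Hd\Lambda<p .
$$
This contradicts Lemma~\ref{lem_mask}(i). So $\Lambda=0$.

Each $a\in E$ now has the same position and the same value of $\pat$ in both words. By (\ref{eq_inv}), there are at most $R$ inverted pairs. Call $i\in[0,n]$ a \emph{cut} if the first $i$ names of $\x$ and of $\y$ form the same set. A transposition changes only one such prefix set. So at most $R$ indices are not cuts, and $0$ and $n$ are cuts. Thus there are cuts $i_1<\pos(a)\le i_2$ such that the positions $i_1+1,\ldots,i_2$ all lie in the view of $a$. In these positions the two words contain the same set of names, and the same permutation sorts them. So they contain the same sequence of names. The name $a$ therefore has the same set of predecessors in both words, which is (L1).
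\end{IEEEproof}

The theorem has a consequence for long blocks over a fixed alphabet, provided that the errors respect the block boundaries.

\begin{corollary}\label{cor_block}
Fix $q\ge2$ and $s,t\ge0$. Let $b$ divide $n$, and cut each word of $\Sigma_q^n$ into $n/b$ consecutive frames of length $b$. There is a constant $C$ such that, if $b\ge C\log^2n$ and $n/b$ is large, then the largest code correcting $s$ deletions of frames and at most $t$ transpositions of adjacent frames has size $\Theta\bigl(q^{n-sb}(b/n)^{s+t}\bigr)$.
\end{corollary}
\begin{IEEEproof}
Apply Theorem~\ref{thm_indel} with length $n/b$ and alphabet size $q^b$.
\end{IEEEproof}

\begin{remark}
This is the order of the main term in the block bound of \cite[Section V]{YG}, whose proof counts only errors that respect the frames. Corollary~\ref{cor_block} makes no claim about blocks that start at arbitrary positions.
\end{remark}

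\section{Extension to Codes Correcting All Four Types of Errors}\label{sec_sub}
With substitutions, reading the positions of all $m$ names of $E$ would cost $n^{s+2u}$. Condition (C3) says that $2u$ of these positions are almost unchanged, so we should not pay for them. There are two obstacles. The names of $E$ may be permuted among these positions, and nearby transpositions may disturb any fixed way of describing a position.

We first overcome these obstacles in an idealized setting, where only the names of $E$ contribute to the checksum. We then simulate that setting with Lemma~\ref{lem_mask}. In this section $m\ge1$ and
$$
r=4t+1,\qquad\rho=mr,\qquad R=2\rho+m .
$$

\subsection{Sum protocols}
An \emph{input} consists of an $n$-subset of $[Q]$, a sequence of $2R+1$ distinct elements of $\cN$, and a label in $[0,m]$ for each entry of this sequence. Let $\x$ be simple, let $c\in N(\x)$, and let $E\subseteq\cN$ be an $m$-set. The input $\operatorname{in}_{\x}(c,E)$ consists of $N(\x)$ and the view of $c$, where the $j$-th smallest element of $E$ has label $j$ and names outside $E$ have label $0$.

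\begin{definition}
A \emph{sum protocol} of length $L$ consists of maps $F_1,\ldots,F_m$. The map $F_j$ takes an input and a string of $\ell_j$ bits, called the \emph{cargo}, to a \emph{report} in $\F_2^L$. The \emph{overhead} is $L-\sum_j\ell_j$.

For $E=\{a_1<\cdots<a_m\}\subseteq N(\x)$, we call $a_j$ \emph{player $j$}. The \emph{output on $(\x,E)$}, for given cargos, is the sum of the $m$ reports, where $F_j$ receives the input $\operatorname{in}_{\x}(a_j,E)$. The protocol is \emph{lossless on $(\x,E)$} if this output is an injective function of the cargos.
\end{definition}

The players of a sum protocol do not communicate. The next lemma lets them act as if they did.

\begin{lemma}\label{lem_branch}
Let $F^\xi$, $\xi\in\{0,1\}^b$, be sum protocols with the same length $L$ and the same cargo lengths. Suppose that player $i$ computes a message $\xi\in\{0,1\}^b$ from its input and $b'$ new cargo bits, injectively in these bits. Then there is a sum protocol of length $2^bL+b$, with overhead larger by $b-b'$, whose output determines $\xi$ and the output of $F^\xi$. It is lossless on $(\x,E)$ if $F^\xi$ is lossless on $(\x,E)$ for every message $\xi$ that can occur there.
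\end{lemma}
\begin{IEEEproof}
The output has one block of $b$ bits, in which player $i$ writes $\xi$, and one block of $L$ bits for each $\xi'\in\{0,1\}^b$. Every player adds its report under $F^{\xi'}$ to block $\xi'$, using the same old cargo each time. Player $i$ also adds $L$ further cargo bits to every block $\xi'\ne\xi$. The total cargo grows by $b'+(2^b-1)L$ bits, which gives the stated overhead. Block $\xi$ is the output of $F^\xi$.

For fixed inputs, $\xi$ determines the $b'$ new bits, and block $\xi$ determines the old cargos. We can then subtract the output of every $F^{\xi'}$ and read the remaining cargo.
\end{IEEEproof}

\subsection{A protocol that locates the damaged symbols}
\begin{lemma}\label{lem_protocol}
There is a sum protocol with equal cargo lengths $\ell$, with length $L=O(\log^{m+1}n)$ divisible by $m$, and with overhead $s\log n+O(1)$, such that
\begin{enumerate}[(i)]
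\item it is lossless on $(\x,E)$ for every simple $\x$ and every $m$-set $E\subseteq N(\x)$;
\item if $\x$ and $\y$ are close via $E$, and some output on $(\x,E)$ equals some output on $(\y,E)$, then no inverted pair contains a name of $E$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We describe two rounds of announcements, followed by a final sum.

\emph{Round 1.} Apply Lemma~\ref{lem_hash} to $\cN$ with $\epsilon=(2R+1)^{-2}$. This gives $d=O(\log n)$ maps with a range of constant size. At most $\binom{2R+1}{2}\epsilon d<d/2$ of them fail to be injective on a given view. Each player uses $\log d-1$ cargo bits to select one of the first $d/2$ maps that are injective on its view, and announces its index. Define the \emph{color} of a name as the tuple of its values under the $m$ announced maps. There are $O(1)$ colors, and the colors within each player's view are distinct.

\emph{Round 2.} Each player announces the colors and the labels of the entries of its view, in order. This takes $O(1)$ bits. The messages of the two rounds form the \emph{transcript}.

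\emph{Anchors.} For a player $a$, let
$$
\cW_{\x}(a,k)=\{c\text{ ordinary}:\ \sigma_{\x}(a)-k\le\sigma_{\x}(c)<\sigma_{\x}(a)+k\}.
$$
For $k\le2\rho$, this set has $2k$ elements and lies in the view of $a$. Under a uniformly random linear order of the colors, the element of $\cW_{\x}(a,\rho+r)$ with the least color lies outside $\cW_{\x}(a,\rho)$ with probability $r/(\rho+r)=1/(m+1)$. So there is an order under which this happens for none of the $m$ players. Whether an order has this property depends only on the transcript. Fix one such order for each transcript. The \emph{anchor} of $a$ is the element of $\cW_{\x}(a,\rho+r)$ with the least color. It lies in $\cW_{\x}(a,\rho)$.

The \emph{locator} of player $j$ is a pair. Its first entry is the rank by size of the anchor among the $n+2R$ names, padding included. Its second entry is the number of players $j'\le j$ with the same anchor. The $m$ locators are distinct.

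Each player can compute its locator from its input and the transcript. Indeed, if players $a$ and $b$ have the same anchor, then $|\sigma_{\x}(a)-\sigma_{\x}(b)|<2\rho$, so each lies in the view of the other. Moreover, the transcript gives the position of every anchor relative to its player.

\emph{Final sum.} Let $\kappa=\lceil\log(m(n+2R)+1)\rceil$, and identify the possible locators with nonzero elements of $\F_{2^\kappa}$. Let $\beta_j$ be the locator of player $j$. Let $\theta_j\in\F_{2^\kappa}$ consist of $\lceil\log m\rceil$ bits that encode $j$, followed by cargo bits. Player $j$ reports
\begin{equation}\label{eq_report}
\bigl(\beta_j,\beta_j^3,\ldots,\beta_j^{2s-1};\ \theta_j,\theta_j\beta_j,\ldots,\theta_j\beta_j^{m-1}\bigr)\in\F_{2^\kappa}^{s+m}.
\end{equation}
For a transcript and an input of player $j$ that never occur together on any $(\x,E)$, the report is zero.

For each transcript, (\ref{eq_report}) defines a sum protocol with overhead $s\kappa+m\lceil\log m\rceil$. Since the locators are distinct, it is lossless on every $(\x,E)$ on which that transcript can occur. Now apply Lemma~\ref{lem_branch} to the $2m$ announcements, from the last to the first. Each adds $O(1)$ to the overhead. The length is multiplied by $O(1)$ for an announcement of Round~2 and by $O(\log n)$ for one of Round~1. To equalize the cargo lengths, let players write extra cargo in private blocks, which does not change the overhead. Finally, append fewer than $m$ zero bits so that $m$ divides $L$. This proves the statements about the parameters, and (i).

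For (ii), equal outputs give equal transcripts and equal sums of the reports (\ref{eq_report}). In particular, $\x$ and $\y$ use the same colors and the same order of colors. Let $(a,b)$ be a pair from (C3). By Lemma~\ref{lem_close}(i),
$$
\cW_{\x}(a,\rho)\subseteq\cW_{\y}(b,\rho+r),\qquad\cW_{\y}(b,\rho)\subseteq\cW_{\x}(a,\rho+r).
$$
By minimality in both directions, the anchor of $a$ in $\x$ and the anchor of $b$ in $\y$ have the same color. Both lie in $\cW_{\y}(b,\rho+r)$, where the colors are distinct. So they are the same name.

The two multisets of anchors thus have at least $2u$ elements in common, and so do the two sets of locators. The symmetric difference of these sets has at most $2s$ elements, all nonzero. Its odd power sums vanish up to degree $2s-1$. By squaring, all its power sums of degrees $1,\ldots,2s$ vanish. The Vandermonde determinant shows that it is empty.

The second part of (\ref{eq_report}) is now the same invertible Vandermonde system for both words. So each locator carries the same $\theta$, and hence the same player, in both words. Each $a\in E$ therefore has the same anchor $c$ in $\x$ and in $\y$. The transcript determines $\sigma(c)-\sigma(a)$, so Lemma~\ref{lem_close}(i) gives $|\sigma_{\x}(a)-\sigma_{\y}(a)|\le2t$.

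Suppose that an ordinary name $c'$ is inverted with $a$. By Lemma~\ref{lem_close}(ii), it lies in $\cW_{\x}(a,4t)\cap\cW_{\y}(a,4t)$, and so in both views of $a$. Its color then appears on both sides of the center in the common Round~2 message of $a$. This contradicts the distinctness of the colors in a view.

It follows that $\sigma_{\x}(a)=\sigma_{\y}(a)$ for every $a\in E$. If $a,b\in E$ were inverted, we would have $\sigma(a)=\sigma(b)$, so $b$ would lie in the view of $a$ in both words. But the labels in the Round~2 message show on which side it lies. This proves (ii).
\end{IEEEproof}

\subsection{From the protocol to a checksum}
A checksum cannot depend on $E$. However, the input of a name depends on $E$ only through comparisons between names, and such dependence can be approximated by admissible functions.

Call $G:\cN^m\to\{0,1\}$ a \emph{comparison function} if it is symmetric in its last $m-1$ arguments and there are $c_1,\ldots,c_{2R+1}\in\cN$ such that $G(a_1,\ldots,a_m)$ depends only on the order relations among $a_1,\ldots,a_m,c_1,\ldots,c_{2R+1}$.

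\begin{lemma}\label{lem_approx}
Let $0<\epsilon<1$. There are positive integers $D,K\le(\epsilon^{-1}\log n)^{O(1)}$ and functions $\phi_1,\ldots,\phi_D:\cN\to\{0,1\}$ such that every comparison function $G$ has an admissible function $\widetilde G$ with $|\widetilde G-KG|\le\epsilon K$ everywhere.
\end{lemma}
\begin{IEEEproof}
Write each element $a\in\cN$ with $\lambda=O(\log n)$ bits, the most significant first. Let $a^{(i)}$ be the $i$-th bit and $a^{<i}$ the string of earlier bits. Apply Lemma~\ref{lem_hash}, with a parameter $\eta$ in place of $\epsilon$, to the binary strings of length less than $\lambda$. Define
$$
Z(a,b)=\sum_{i=1}^\lambda\one{a^{(i)}=0}\one{b^{(i)}=1}\,\Gamma(a^{<i},b^{<i}).
$$
Then $0\le Z(a,b)/d-\one{a<b}\le\lambda\eta$. Also, $Z(a,b)$ is a sum of products $\chi(a)\chi'(b)$, where $\chi$ and $\chi'$ are among the $O(\lambda d/\eta)$ \emph{elementary} functions $\one{a^{(i)}=e}\one{g_h(a^{<i})=z}$.

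Put $J=(m+2R+1)^2$. A comparison function is a Boolean function of $J$ indicators of the form $\one{a<b}$. Write this Boolean function as a multilinear polynomial $P$ with integer coefficients. There are $O(1)$ such polynomials, so they have a common Lipschitz constant on $[0,2]^J$. Take $\eta=\epsilon/(C_2\lambda)$ for a large constant $C_2$. Replacing each indicator by $Z/d$ then changes the value of $P$ by at most $\epsilon$.

Multiply the result by $d^J$ and sum it over the permutations of $a_2,\ldots,a_m$. Call this function $\widetilde G$, and put $K=(m-1)!\,d^J$. Let the $\phi_k$ be all products of at most $2J$ elementary functions. Then $\widetilde G$ is admissible and $|\widetilde G-KG|\le\epsilon K$.
\end{IEEEproof}

\begin{theorem}\label{thm_main}
Fix $s_{\rm D},s_{\rm I},t,u\ge0$, and let $s=s_{\rm D}+s_{\rm I}$. There is a constant $C$ such that, for all large $n$ and all $q$ with $\log q\ge(\log n)^C$,
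$$
M_q(n;s_{\rm D},s_{\rm I},t,u)=\Theta\left(\frac{q^{\,n-s-2u}}{n^{\,s+t}}\right).
$$
Equivalently, the optimal redundancy is $(s+2u)\log q+(s+t)\log n+O(1)$ bits.
\end{theorem}
\begin{IEEEproof}
The upper bound is Theorem~\ref{thm_upper}, and the case $m=0$ is contained in Theorem~\ref{thm_indel}. Let $m\ge1$. Take the protocol of Lemma~\ref{lem_protocol}, put $L'=L/m$, and let $T$ be as in Lemma~\ref{lem_close}. Apply Lemma~\ref{lem_approx} with $\epsilon=1/(8TL)$, and fix one $\widetilde G$ for each comparison function $G$. The numbers $D$ and $K$, and the number $\Delta$ of Lemma~\ref{lem_mask}, are all $(\log n)^{O(1)}$. Take a prime $n^3\le p\le2n^3$, and put
$$
H=\left\lfloor\frac{p}{2K}\right\rfloor,\qquad W=\left\lceil\frac p2\left(1-\frac1{2L}\right)\right\rceil,\qquad
\cP=\{0,1\}^\ell\times\left([0,W-1]\times\F_p^{m\Delta}\right)^{L'}.
$$
A payload thus consists of a cargo and $L'$ digit--mask pairs, and $\log|\cP|=(\log n)^{O(1)}$.

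\emph{The checksum.} For a simple word $\x$, a name $c\in N(\x)$ and $i\in[L']$, define $G_{\x,c,i}(a_1,\ldots,a_m)$ as follows. It is zero unless $E=\{a_1,\ldots,a_m\}$ has $m$ elements and contains $c$. In that case, let $c$ be the $j$-th smallest and $a_1$ the $k$-th smallest element of $E$. The value is then bit number $(k-1)L'+i$ of the report that $F_j$ produces from $\operatorname{in}_{\x}(c,E)$ and the cargo of $c$.

This is a comparison function whose parameters are the names in the view of $c$. It depends on $\x$ only through $N(\x)$, the view of $c$ and the cargo of $c$. Put
$$
\Psi_{\x,i}=H\sum_{c\in N(\x)}\widetilde G_{\x,c,i}.
$$
For each $i\in[L']$, apply Lemma~\ref{lem_mask} to $\Psi_{\x,i}$ and the $i$-th digits and masks. Together, these checksums take at most $A|\cP|^m$ values, where
$$
A=2^{-m\ell}\left(\frac pW\right)^L\le2^{L-m\ell}\left(1-\frac1{2L}\right)^{-L}\le2\cdot2^{L-m\ell}=O(n^s).
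$$
By Lemma~\ref{lem_framework}, it remains to verify (L1) and (L2).

\emph{Equal checksums give equal outputs.} Let $\x$ and $\y$ be close via $E$ and have the same checksum. Fix $i\in[L']$, let $a$ be the $k$-th smallest element of $E$, and put
$$
\nu=\sum_{c\in N(\x)}\bigl(G_{\x,c,i}(a;E)-G_{\y,c,i}(a;E)\bigr).
$$
Only the names $c\in E$ contribute, so $|\nu|\le m$. Modulo $2$, the integer $\nu$ is bit number $(k-1)L'+i$ of the difference between the outputs on $(\x,E)$ and on $(\y,E)$.

By Lemma~\ref{lem_close}(iii), we have $\widetilde G_{\x,c,i}=\widetilde G_{\y,c,i}$ and $G_{\x,c,i}=G_{\y,c,i}$ for all but $T$ names $c$. Hence $\delta\Psi_i(a;E)$ differs from $HK\nu$ by at most $2T\epsilon KH\le p/(8L)$. Since $|HK-p/2|\le K$, we obtain, for large $n$,
$$
\left|\delta\Psi_i(a;E)-\frac{\nu p}2\right|\le mK+\frac p{8L}\le\frac p{4L}.
$$
Also $|\delta w_i(a)|\le W-1<p/2-p/(4L)$. By Lemma~\ref{lem_mask}(i), the integer $\delta w_i(a)+\delta\Psi_i(a;E)$ is a multiple of $p$. So $\nu p/2$ is at distance less than $p/2$ from a multiple of $p$, and $\nu$ is even. As $i$ and $k$ were arbitrary, the two outputs are equal.

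\emph{Conclusion of the proof.} Lemma~\ref{lem_protocol}(ii) now gives (L1). If the sequences of names are equal, then the players have the same inputs in both words, and Lemma~\ref{lem_protocol}(i) shows that they have the same cargos. Hence $\Psi_{\x,i}=\Psi_{\y,i}$ for every $i$. By Lemma~\ref{lem_mask}(ii), all digits and masks agree. This is (L2).
\end{IEEEproof}

\section{Conclusion}\label{sec_concl}
For every fixed mixture of insertions, deletions, substitutions and transpositions, we have determined the maximum size of a code up to a constant factor, provided that $\log q$ is at least a suitable power of $\log n$. In this range, combining different errors costs only $O(1)$ bits beyond the sum of their separate costs.

Three questions remain. The first is how small the alphabet can be. Our method needs the damaged symbols to be long enough to mask a sketch. For fixed $q$ it therefore gives only the result on aligned frames in Corollary~\ref{cor_block}, and it does not decide whether the bounds of \cite{YG} are tight. The second is efficient encoding, since our codes are largest classes of a checksum and are obtained by counting. The third is the order of optimal codes for block deletions and block transpositions that may start at any position.

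\begin{thebibliography}{99}
\bibitem{Damerau} F. J. Damerau, ``A technique for computer detection and correction of spelling errors,'' \emph{Commun. ACM}, vol. 7, no. 3, 1964.
\bibitem{Lev66} V. I. Levenshtein, ``Binary codes capable of correcting deletions, insertions, and reversals,'' \emph{Soviet Physics Doklady}, vol. 10, pp. 707--710, 1966.
\bibitem{Ten84} G. Tenengolts, ``Nonbinary codes, correcting single deletion or insertion,'' \emph{IEEE Trans. Inf. Theory}, vol. 30, no. 5, 1984.
\bibitem{KKG} M. Kova\v{c}evi\'c, H. M. Kiah, and K. Goyal, ``Bounds on codes correcting adjacent transpositions,'' arXiv:2509.06692.
\bibitem{GYM} R. Gabrys, E. Yaakobi, and O. Milenkovic, ``Codes in the Damerau distance for deletion and adjacent transposition correction,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, no. 4, 2018.
\bibitem{WVT} S. Wang, V. K. Vu, and V. Y. F. Tan, ``Codes for correcting asymmetric adjacent transpositions and deletions,'' arXiv:2301.11680.
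\bibitem{YG} Z. Ye and G. Ge, ``On the maximum size of codes under the Damerau-Levenshtein metric,'' arXiv:2507.04806.
\bibitem{BWHV} Q. D. Bui, S. Wang, M. Hagiwara, and V. K. Vu, ``Seed recycling: Explicit codes for mixed synchronization errors matching the leading term of the Gilbert--Varshamov bound,'' arXiv:2610.15631.
\bibitem{EnGad} E. En Gad, ``Polynomially larger deletion codes by linear hashing of substring counts,'' arXiv:2609.19493.
\bibitem{KTW} X. Kong, I. Tamo, and H. Wei, ``Combinatorial alphabet-dependent bounds for insdel codes,'' arXiv:2408.10961.
\bibitem{STV} M. Schaller, B. Toesca, and V. K. Vu, ``A new construction of non-binary deletion correcting codes and their decoding,'' arXiv:2501.13534.
\bibitem{GZ} V. Grishin and A. L. Zabokritskiy, ``Systematic codes correcting two deletions with three redundant symbols over large alphabets,'' arXiv:2609.38259.
\bibitem{JSB} A. Jiang, M. Schwartz, and J. Bruck, ``Correcting charge-constrained errors in the rank-modulation scheme,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 5, 2010.
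\bibitem{BM} A. Barg and A. Mazumdar, ``Codes in permutations and error correction for rank modulation,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 7, 2010.
\bibitem{Ber} E. R. Berlekamp, \emph{Algebraic Coding Theory}. McGraw-Hill, 1968.
\bibitem{NNW} J. Nelson, H. L. Nguyen, and D. P. Woodruff, ``On deterministic sketching and streaming for sparse recovery and norm estimation,'' \emph{Linear Algebra Appl.}, vol. 441, 2014.
\bibitem{Bro} A. Z. Broder, ``On the resemblance and containment of documents,'' in \emph{Proc. Compression and Complexity of Sequences}, 1997.
\bibitem{ALSV} N. Alon, T. Lee, A. Shraibman, and S. Vempala, ``The approximate rank of a matrix and its algorithmic applications,'' in \emph{Proc. ACM Symp. Theory of Computing}, 2013.
\bibitem{Lev01} V. I. Levenshtein, ``Efficient reconstruction of sequences from their subsequences or supersequences,'' \emph{J. Combin. Theory Ser. A}, vol. 93, no. 2, 2001.
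\end{thebibliography}
\end{document}
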